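# Optimal Inputs for Regularized System Identification: Pole Sets and Equilibrium Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal periodic input for kernel-based regularized identification can be computed by convex optimization, but its dependence on the kernel is understood only in special cases. We determine this dependence as the ratio $\gamma$ of input energy to noise variance tends to infinity, for single-input single-output systems in white noise and model orders at least a constant times $\ln\gamma$. The kernel is assumed to have a *pole set* $K$, a compact set of positive capacity in the open unit disc. The usual DI, DC, TC and SS kernels have one. Let $\rho_K$ be the equilibrium charge density that $K$ induces on the unit circle. For every continuous positive input spectrum $S$, the Bayesian mean square error at frequency $\omega$ is asymptotic to $\frac{\ln\gamma}{2\gamma}\rho_K(\omega)/S(\omega)$. The spectra of the $D$-, $A$- and $E$-optimal inputs converge weakly to multiples of $\rho_K$, $\sqrt{\rho_K}$ and $1$. In Gaussian noise, the $A$-optimal value is also the exact asymptotic minimax risk, over all feedback experiments and all estimators, for systems with poles in $K$ and bounded total residue. A single two-stage experiment attains this risk for every $K$ at once, whereas every deterministic input design loses an arbitrarily large factor for some $K$.

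## 1 Introduction

The kernel-based regularization method (KRM) fits an impulse response of high order and lets a prior covariance, the kernel, decide how much of it the data should resolve (Pillonetto & De Nicolao, 2010; Chen, Ohlsson & Ljung, 2012; Pillonetto et al., 2014).

For classical prediction error methods, input design is guided by explicit formulas. The variance of a high-order frequency response estimate is proportional to the model order divided by the input spectrum (Ljung, 1985), and the best spectrum follows from a square-root rule (Yuan & Ljung, 1985). When the poles of the model are fixed in advance, the order is replaced by a sum of Poisson kernels (Ninness, Hjalmarsson & Gustafsson, 1999). These formulas do not apply to KRM, whose nominal order is immaterial and whose poles are not prescribed.

For KRM, Fujimoto and Sugie (2018) maximized a mutual information numerically. Mu and Chen (2018) showed that, for periodic inputs, the $D$-, $A$- and $E$-criteria of the Bayesian mean square error (MSE) matrix lead to convex problems; see also Mu et al. (2023). They also asked how the solution depends on the kernel. They found that a white spectrum is $D$- and $A$-optimal for diagonal kernels, that it is not for the TC kernel, and that it can still be $D$-optimal for a nondiagonal kernel. To our knowledge, no general rule is known.

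In this paper we give such a rule in the limit where $\gamma$, the input energy divided by the noise variance, tends to infinity. It applies to every kernel that has a pole set $K$ in the sense of Definition 1, provided the model order is at least a constant times $\ln\gamma$. Regard $K$ and the unit circle as the two plates of a condenser, and let $\rho_K$ be the charge density on the circle. We prove that $\frac12\rho_K(\omega)\ln\gamma$ takes the place of the model order in Ljung's formula. We then show that the three criteria of Mu and Chen select the powers $1$, $\frac12$ and $0$ of $\rho_K$.

The resulting accuracy is a limit of identification itself. In Gaussian noise, no feedback experiment and no nonlinear estimator improves its leading constant over the systems with poles in $K$ and bounded total residue. When $K$ is unknown, a preliminary experiment that uses a vanishing fraction of the energy is enough to attain that constant, and no fixed input can do so for all $K$.

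Several earlier ideas enter the work.

- The link between condenser capacity and approximation by Blaschke products is classical (Tsuji, 1959; Fisher & Micchelli, 1980). It underlies pole selection for orthonormal basis models (Heuberger, Van den Hof & Wahlberg, 2005).
- $D$-optimal designs for unregularized polynomial regression converge to an equilibrium measure (Bloom et al., 2010).
- Pauwels, Bach and Vert (2018) obtained posterior variance asymptotics for translation-invariant kernels of finite smoothness.
- Golubev, Levit and Tsybakov (1996) found sharp constants for analytic functions observed directly in white noise. Goldenshluger (1998) obtained minimax rates for transfer functions with prescribed decay.
- Adaptive input design is known to match the best design in a fixed parametric model (Gerencsér, Hjalmarsson & Mårtensson, 2009).

Our main tool is a two-sided comparison of the kernel with projections onto fixed-pole models. It gives lower bounds that hold uniformly over all inputs, including multisines that change with $\gamma$ and inputs generated by feedback.

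Section 2 describes the estimator and the kernels, and Section 3 states the design problems. Section 4 contains the main results, Section 5 treats special cases, and Section 6 concludes. The proofs are in Appendix A and the technical lemmas in Appendix B.

## 2 Regularized FIR Model Estimation

Consider the real system
$$y(t)=\sum_{k\ge0}\theta_k\,u(t-1-k)+v(t),\tag{1}$$
where $v$ is zero-mean white noise of variance $\sigma^2$. Keeping $n$ coefficients gives a finite impulse response (FIR) regression with output vector $Y$ and regression matrix $\Phi$. A kernel is a real positive semidefinite matrix $P=(P_{jk})_{j,k\ge0}$, and $P_n$ is its leading $n\times n$ block. The regularized estimate is
$$\hat\theta^{\rm R}=(\Phi^T\Phi+\sigma^2P_n^{-1})^{-1}\Phi^TY.\tag{2}$$

We write $\mathbb D$ for the open unit disc and $\mathbb T$ for the unit circle. A sequence $h=(h_k)_{k\ge0}$ is identified with $h(z)=\sum h_kz^k$. Square-summable sequences then form the Hardy space $H^2$, with norm $\|\cdot\|$, and $\theta(e^{-i\omega})$ is the frequency response up to a unit delay. An integral with no measure shown is taken over $\mathbb T$ with respect to $d\omega/2\pi$. A function $S\ge0$ also denotes the measure $S\,d\omega/2\pi$. A *weight* is a continuous, strictly positive function on $\mathbb T$ that is even in $\omega$.

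### 2.1 Kernels with a Pole Set

A set $K\subset\mathbb D$ is *admissible* if it is compact, symmetric about the real axis, and of positive logarithmic capacity. The last condition holds whenever $K$ contains an arc.

For a complex polynomial $h$, let $\|h\|_P^2=\sum\bar h_jP_{jk}h_k$. This is the prior variance of $\sum h_k\theta_k$. For the single mode $\theta_k=a^k$, that sum equals $h(a)$, which motivates the following definition.

**Definition 1.** A kernel $P$ *has pole set* $K$ if $K$ is admissible and the following hold for all polynomials $h$:

- (P1) For every open $U\supset K$ there is $C_U$ with $\|h\|_P\le C_U\sup_U|h|$.
- (P2) For every $\varepsilon>0$ there is $C_\varepsilon$ with $\max_K|h|\le C_\varepsilon e^{\varepsilon\deg h}\|h\|_P$.

Condition (P1) confines the modes of the prior to $K$. Condition (P2), a Bernstein–Markov inequality, says that no part of $K$ is left out. It also makes $P_n$ invertible.

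**Proposition 1.** *Let $0<\lambda<1$ and $|\alpha|<1$.*

1) *The DI kernel $\lambda^k\delta_{jk}$, the DC kernel $\lambda^{(j+k)/2}\alpha^{|j-k|}$ and the TC kernel $\lambda^{\max(j,k)}$ have pole set $\{|a|\le\lambda^{1/2}\}$. The SS kernel $\frac12\lambda^{j+k+\max(j,k)}-\frac16\lambda^{3\max(j,k)}$ has pole set $\{|a|\le\lambda^{3/2}\}$.*

2) *Every admissible $K$ is the pole set of a kernel $P_{jk}=\int\bar a^ja^k\,d\nu(a)$, where $\nu$ is a measure on $K$. If $K$ is a real interval, $\nu$ can be Lebesgue measure.*

3) *Positive scaling preserves a pole set. The union of pole sets of two kernels is a pole set of their sum.*

Mixtures of modes as in part 2 were proposed for kernel design by Zorzi and Chiuso (2018).

### 2.2 The Equilibrium Density

The Green function and the Poisson kernel of the disc are
$$g(z,a)=\ln\Big|\frac{1-\bar az}{z-a}\Big|,\qquad p_a(\zeta)=\frac{1-|a|^2}{|\zeta-a|^2}.$$
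Among probability measures on $K$, the energy $\iint g\,d\nu\,d\nu$ has a unique minimizer $\nu_K$. Write the minimum as $1/c(K)$ and define
$$\rho_K(\zeta)=c(K)\int p_a(\zeta)\,d\nu_K(a),\qquad\zeta\in\mathbb T.\tag{3}$$
Then $\rho_K$ is a weight, and $\int\rho_K=c(K)$ is the condenser capacity.

Suppose a continuous function on $\overline{\mathbb D}$ is harmonic in $\mathbb D\setminus K$, equals $1$ on $K$ and vanishes on $\mathbb T$. Then $\rho_K$ is its inward normal derivative on $\mathbb T$. So $\rho_K$ is found by solving one Dirichlet problem.

## 3 Problem Formulation for Input Design

### 3.1 Bayesian MSE Matrix and Design Criteria

Following Mu and Chen (2018), let the input be $N$-periodic, with $N\ge n$ and $\sum_{t=0}^{N-1}u(t)^2=\mathscr E$, and observe one period of the output. Put
$$\gamma=\mathscr E/\sigma^2,\qquad \ell=\tfrac12\ln\gamma .$$
With $\hat u(z)=\sum_{t=0}^{N-1}u(t)z^t$, the *spectrum* of the input is
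$$\mu_u=\frac1{N\mathscr E}\sum_{\zeta^N=1}|\hat u(\zeta)|^2\delta_\zeta .$$
Every even probability measure on the $N$th roots of unity arises in this way.

For a finite even measure $\mu$, let $T(\mu)$ be the $n\times n$ Toeplitz matrix with $x^*T(\mu)x=\int|x(z)|^2d\mu$, and set
$$M(\mu)=\big(P_n^{-1}+\gamma T(\mu)\big)^{-1},\qquad V_\mu(\zeta)=\sum_{j,k}M(\mu)_{jk}\,\zeta^j\bar\zeta^k .\tag{4}$$
If the FIR vector $\theta$ has mean zero and covariance $P_n$, then $M(\mu_u)$ is the Bayesian MSE matrix of (2), and $V_{\mu_u}(\zeta)=\mathrm E|\hat\theta^{\rm R}(\zeta)-\theta(\zeta)|^2$.

The $D$-, $A$- and $E$-optimal inputs minimize $\det M$, $\operatorname{Tr}M$ and $\lambda_{\max}(M)$, respectively. We also consider $\int WV_\mu$ for a fixed weight $W$. For $W=1$ this equals $\operatorname{Tr}M$.

### 3.2 Problem Statement

The first problem is to describe these optimal inputs in the regime
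$$\gamma\to\infty,\qquad N\ge n\ge C_0\ln\gamma,\tag{5}$$
where $C_0$ depends only on $K$. This covers long experiments at fixed power as well as small noise. The lower bound on $n$ ensures that the kernel, and not the truncation, limits the model.

The second problem removes the prior and the restrictions on input and estimator. Let $\mathscr A(K)$ be the set of real impulse responses
$$\theta_k=\int_Ka^k\,d\nu(a),$$
where $\nu$ is a complex measure of total variation at most $1$. It contains the systems of any order with simple poles in $K$ whose absolute residues sum to at most $1$. For a disc, it is comparable to the atomic norm ball of Shah et al. (2012).

For this problem the noise is Gaussian and the system starts at rest. An *experiment* has any finite length. It chooses $u(t)$ from the outputs up to time $t$, possibly with independent randomization, and satisfies $\sum u(t)^2\le\mathscr E$ for every realization. The minimax risk is
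$$R^*(K,\gamma)=\inf_{\text{experiments}}\ \inf_{\text{estimators}}\ \sup_{\theta\in\mathscr A(K)}\mathrm E\int W|\hat\theta-\theta|^2 .\tag{6}$$

## 4 Main Results

### 4.1 A Variance Formula

For a weight $S$, let $S^{[N]}=N^{-1}\sum_{\zeta^N=1}S(\zeta)\delta_\zeta$ be its sampled version.

**Theorem 1.** *Let $P$ have pole set $K$. There is $C_0=C_0(K)$ such that, for every weight $S$ and for $\mu=S$ or $\mu=S^{[N]}$,*
$$V_\mu(\zeta)=\frac{\ln\gamma}{2\gamma}\Big(\frac{\rho_K(\zeta)}{S(\zeta)}+o(1)\Big)\tag{7}$$
*in the regime (5), uniformly in $\zeta\in\mathbb T$, $n$ and $N$.*

Thus the estimator behaves like a model of order $c(K)\ell$, whose parameters are spread over frequency in proportion to $\rho_K$. The scale of the kernel and the distribution of prior mass within $K$ have no effect at leading order. By monotonicity of $V_\mu$ in $\mu$, (7) remains true if $S$ is replaced by weights that converge uniformly to $S$.

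### 4.2 The Optimal Spectra

Define
$$Z=\int\sqrt{W\rho_K},\qquad S_W=\sqrt{W\rho_K}\,/Z .$$

**Theorem 2.** *Let $P$ have pole set $K$, and consider periodic inputs in the regime (5).*

1) *For every weight $W$,*
$$\min_u\int WV_{\mu_u}=\big(Z^2+o(1)\big)\frac{\ln\gamma}{2\gamma}.$$
*Inputs with spectrum proportional to $S_W^{[N]}$ attain this asymptotic value. The spectra of any inputs that attain it converge weakly to $S_W$.*

2) *The spectra of any $D$-, $A$- and $E$-optimal inputs converge weakly:*
$$\mu_{\rm D}\to\frac{\rho_K}{\int\rho_K},\qquad\mu_{\rm A}\to\frac{\sqrt{\rho_K}}{\int\sqrt{\rho_K}},\qquad\mu_{\rm E}\to1.\tag{8}$$

Part 1 does not follow by minimizing (7) over $S$. The competing spectra are discrete and vary with $\gamma$, and (7) need not hold for them.

### 4.3 Optimality among All Experiments and Estimators

**Theorem 3.** *For Gaussian noise, every admissible $K$ and every weight $W$,*
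$$R^*(K,\gamma)=\big(1+o(1)\big)\frac{\ln\gamma}{2\gamma}\Big(\int\sqrt{W\rho_K}\Big)^2\qquad(\gamma\to\infty).\tag{9}$$
*For any $P$ with pole set $K$, this risk is attained by a deterministic input and the estimator (2) with kernel $s_\gamma P$, for a suitable scale $s_\gamma=\gamma^{o(1)}$.*

No smoothness or connectedness of $K$ is needed.

### 4.4 Unknown Pole Set

Mu and Chen (2018) suggest estimating the kernel in a preliminary experiment. The next theorem shows that a suitable procedure of this kind costs nothing at leading order, even when no information on $K$ is available.

**Theorem 4.** *Let the noise be Gaussian with known variance, and fix a weight $W$.*

1) *There are two-stage experiments and estimators, depending on $\mathscr E$, $\sigma^2$ and $W$ only, whose worst-case risk over $\mathscr A(K)$ is $(1+o(1))R^*(K,\gamma)$ for every admissible $K$. The first stage is an impulse that carries a vanishing fraction of the energy.*

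2) *Let a deterministic input be given for each $\gamma$, and let $\kappa>0$. There is an admissible $K$ such that, for all estimators, the ratio of the worst-case risk over $\mathscr A(K)$ to $R^*(K,\gamma)$ has upper limit at least $\kappa$.*

The first stage is too weak to estimate the system to the final accuracy. It can, however, estimate the squared bias of a candidate model to that accuracy, and this suffices to choose the second input. So feedback gains nothing at leading order when $K$ is known, and it gains an unbounded factor when $K$ is unknown.

## 5 Optimal Input for Some Special Cases

### 5.1 When a White Input Is Optimal

For the disc $\{|a|\le r\}$ we have $\rho_K=1/\ln(1/r)$. For the DI, DC and TC kernels, (7) therefore becomes
$$V_S(\zeta)\sim\frac{\ln\gamma}{\ln(1/\lambda)}\cdot\frac1{\gamma S(\zeta)} .$$
This is Ljung's formula with effective order $\ln\gamma/\ln(1/\lambda)$. All three limits in (8) are white. In particular, the strict advantage of the $A$-optimal input over a white one, which Mu and Chen (2018) proved for the TC kernel, disappears in relative terms in the regime (5).

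In general, Theorems 1 and 2 show that the asymptotic $A$-efficiency of a white input is
$$e_K=\Big(\int\sqrt{\rho_K}\Big)^2\Big/\int\rho_K .$$

**Theorem 5.** *Let $K$ be admissible.*

1) *We have $e_K=1$ if and only if, for some $r_0>0$, the set $K$ contains the circle $|a|=r_0$ and $K\cap\{|a|>r_0\}$ has capacity zero.*

2) *If $K\subset\{|a|\le r\}$ with $r<1$, then*
$$e_K\ge e(r):=(1-r^2)\Big(\int\frac1{|\zeta-r|}\Big)^2 .$$
*This bound is sharp, and $e(r)\to0$ as $r\to1$.*

Hence input design pays at leading order exactly when the pole set carries more information than a decay rate.

### 5.2 Real Poles and Resonances

**Proposition 2.**

1) *For $K=[x_1,x_2]$ with $-1<x_1<x_2<1$,*
$$\rho_K(\zeta)=\frac{c_0}{|\zeta-x_1||\zeta-x_2|},\qquad\frac1{c_0}=\int_{x_2}^1\frac{dx}{\sqrt{(x-x_1)(x-x_2)(1-x_1x)(1-x_2x)}} .$$

2) *Let $a_1,\dots,a_m\in\mathbb D$ be a list invariant under conjugation, and let $0<s<1$. For $K=\{z\in\mathbb D:\prod_j|z-a_j|/|1-\bar a_jz|\le s\}$,*
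$$\rho_K=\sum_jp_{a_j}\big/\ln(1/s).$$

For relaxation modes, $K=[0,r]$, the limiting $D$-optimal spectrum is proportional to $1/|e^{i\omega}-r|$. This is $1/f$ noise with corner frequency near $1-r$. Rojas et al. (2007) recommended band-limited $1/f$ noise as a robust input when a time constant is poorly known. Here it is the exact limit for systems of unbounded order. The $A$-optimal limit is its square root. Part 2 shows how the optimal input concentrates near approximately known resonances.

## 6 Conclusions

For kernels with a pole set, one equilibrium density determines the leading term of the estimation error and the limits of the $D$-, $A$- and $E$-optimal spectra. In Gaussian noise it also determines the minimax risk over all experiments, and this risk can be attained without knowing the pole set.

The results are asymptotic in $\ln\gamma$, and we have not proved a rate of convergence. A variance formula for band-limited inputs, pole sets that touch the unit circle, and the behavior of empirical Bayes tuning in the first stage are left open.

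## Appendix A

For $a\in\mathbb D$ put $b_a(z)=(z-a)/(1-\bar az)$ and $k_a(z)=1/(1-\bar az)$, so that $\langle h,k_a\rangle=h(a)$. For a Blaschke product $B=b_{a_1}\cdots b_{a_m}$, let $H_B=H^2\ominus BH^2$ be the corresponding fixed-pole model. Let $\Pi_B$ be the orthogonal projection onto it, and let $\beta_B=|B'|=\sum_jp_{a_j}$ on $\mathbb T$.

In the appendices, a kernel may be any Hermitian positive semidefinite matrix $A$ with absolutely summable entries. We write $A(z,w)=\sum A_{jk}z^j\bar w^k$ and pad $P_n$ with zeros. For a finite measure $\mu$ on $\mathbb T$, define
$$\mathcal V(\zeta;A,\mu)=\sup\Big\{\frac{|f(\zeta)|^2}{\|x\|^2+\int|f|^2d\mu}:\ f=A^{1/2}x,\ 0\ne x\in H^2\Big\}.\tag{A.1}$$
Then $V_\mu=\mathcal V(\cdot\,;P_n,\gamma\mu)$. A family of kernels is *negligible* if $\max_{\mathbb T}A(z,z)=o(1/\gamma)$. We abbreviate $\rho=\rho_K$ and $c=c(K)$.

### A.1 Proof of Proposition 1

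For $P=\operatorname{diag}(r^{2k})$, the quantity $\|h\|_P^2$ is the mean of $|h|^2$ on $|z|=r$. Hence
$$\|h\|_P\le\max_{|z|\le r}|h|\le\sqrt{1+\deg h}\,\|h\|_P .$$
Each kernel in part 1 has the form $r^{j+k}t_{j-k}$, where the Toeplitz matrix $(t_{j-k})$ has a continuous positive symbol. Its norm is therefore equivalent to the one above.

For DC and TC the symbol is a Poisson kernel. For SS, $t_k$ samples $\frac12e^{-b|x|}-\frac16e^{-3b|x|}$ with $b=\frac12\ln(1/\lambda)$. The Fourier transform of this function, $b/(b^2+\omega^2)-b/(9b^2+\omega^2)$, is positive, and so is its periodization.

For part 2, (P1) is immediate. For each $d$, choose $d+1$ points of $K$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $K$. Give each point and its conjugate mass $(d+1)^{-3}$, and sum over $d$. The resulting measure is finite and symmetric, and $\max_K|h|\le(1+\deg h)^2\|h\|_{L^2(\nu)}$. For Lebesgue measure on an interval, expansion in Legendre polynomials gives $\max_K|h|\le C(1+\deg h)\|h\|_{L^2}$.

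Part 3 follows from the definition. ∎

### A.2 Proof of Theorem 1

Fix $\eta\in(0,1)$ and take $B_\pm$ from Lemma B4. Their degrees tend to infinity and are at most $c\ln\gamma$. Choose $C_0$, independently of $\eta$, so that Lemmas B4 and B2(iv) apply under (5).

By (B.4) and Lemma B3,
$$V_\mu(\zeta)\le(1+o(1))\sup_{0\ne f\in H_{B_+}}\frac{|f(\zeta)|^2}{\gamma\int|f|^2d\mu}+o(1/\gamma).$$
By Lemma B2(iii) and (iv), the right side is at most $(1+\eta+o(1))\,\ell\rho(\zeta)/(\gamma S(\zeta))$.

By (B.5) and Lemma B3, uniformly over all measures $\mu$ of bounded mass,
$$\mathcal V(\zeta;t\Pi_{B_-},\gamma\mu)\le(1+o(1))V_\mu(\zeta)+o(1/\gamma),\qquad t=\gamma^{-1+\eta/4}.\tag{A.2}$$
For the two measures of the theorem, $\tilde\mu\to S$ uniformly by Lemma B2(i) and (iv). Hence (B.6) gives $V_\mu\ge(1-\eta-o(1))\,\ell\rho/(\gamma S)$. Let $\eta\to0$. ∎

### A.3 Proof of Theorem 2

**Part 1.** The normalized measure $S_W^{[N]}$ is feasible, and its normalizing factor tends to $1$. Theorem 1 gives it the value $(\int W\rho/S_W+o(1))\ell/\gamma$, and $\int W\rho/S_W=Z^2$.

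Now take any feasible spectra $\mu_\gamma$ and pass to a subsequence with weak limit $\mu$. Lemma B5 and (A.2), with $\eta\to0$, give
$$\liminf\frac\gamma\ell\int WV_{\mu_\gamma}\ge J(\mu)\ge Z^2 .$$
If the value $Z^2$ is attained asymptotically, then $J(\mu)=Z^2$, and so $\mu=S_W$. Every limit point is therefore $S_W$. Taking $W=1$ proves the claim about $\mu_{\rm A}$.

**$D$-optimality.** The function $\mu\mapsto\ln\det M(\mu)^{-1}$ is concave. Its derivative at $\mu_0$ in the direction $\mu-\mu_0$ is $\gamma\int V_{\mu_0}\,d(\mu-\mu_0)$.

Let $S$ be a weight with $\int S=1$, and let $\mu_0$ be $S^{[N]}$ normalized. Optimality of $\mu_{\rm D}$ and concavity imply $\int V_{\mu_0}\,d(\mu_{\rm D}-\mu_0)\ge0$. By Theorem 1, any weak limit point $\mu$ of $\mu_{\rm D}$ satisfies
$$\int\frac\rho S\,d\mu\ge c .$$
Take $S=(1+s\psi)\rho/c$, where $\psi$ is continuous, real and even, and $\int\psi\rho=0$. Then $\int(1+s\psi)^{-1}d\mu\ge1$ for all small real $s$, so $\int\psi\,d\mu=0$. Since $\mu$ is an even probability measure, $\mu=\rho/c$.

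**$E$-optimality.** An impulse has $T(\mu_u)=I$, and hence $\lambda_{\max}(M)\le1/\gamma$. So $M(\mu_{\rm E})^{-1}$ dominates both $\gamma I$ and $P_n^{-1}$. For $0<s<1$ it follows that
$$M(\mu_{\rm E})\preceq\frac1s\Big(P_n^{-1}+\gamma\frac{1-s}{s}I\Big)^{-1}.$$
Apply Theorem 1 with the constant weight $(1-s)/s$, and let $s\to0$. This gives $\limsup(\gamma/\ell)\int V_{\mu_{\rm E}}/\rho\le1$. For $W=1/\rho$ we have $Z=1$ and $S_W=1$, so part 1 yields $\mu_{\rm E}\to1$. ∎

### A.4 Proof of Theorem 3

**Lower bound.** We follow the method of Pinsker (1980) and use a Gaussian prior that is almost supported in the class. Fix $\eta$, and take $B=B_-$ of degree $m$ and $t=\gamma^{-1+\eta/4}$ as in Lemma B4. Let $\xi$ be a standard circular complex Gaussian vector in $H_B$. Put
$$\theta=\sqrt t\,(\xi+\bar\xi),$$
where the bar conjugates coefficients. This is a real Gaussian impulse response with covariance $t(\Pi_B+\overline{\Pi_B})\succeq t\Pi_B$.

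By (B.1) and the symmetry of $K$, it is a combination of modes in $K$ whose absolute coefficients sum to at most
$$2\sqrt t\,me^{m/c}\|\xi\|\le2m\gamma^{-\eta/8}\|\xi\| .$$
Since $m=O(\ln\gamma)$, the probability that $\theta\notin\mathscr A(K)$ decays faster than every power of $\gamma$.

We may project any estimator onto a fixed ball of $L^2(W)$ that contains $\mathscr A(K)$, because this does not increase its risk on the class. By the Cauchy–Schwarz inequality, the event $\theta\notin\mathscr A(K)$ then contributes $o(1/\gamma)$ to the average risk. Hence the worst-case risk is at least the Bayes risk minus $o(1/\gamma)$.

The feedback law contributes no factor depending on $\theta$ to the likelihood. The posterior is therefore Gaussian, with the covariance that belongs to the realized input. For any impulse response $f$, the energy of the observed noise-free output is at most $\int|f|^2|\hat u|^2$, where now $\hat u(z)=\sum_tu(t)z^t$. Thus the posterior variance of $\theta(\zeta)$ is at least $\mathcal V(\zeta;t\Pi_B,|\hat u|^2/\sigma^2)$.

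By convexity of $\mathcal V$ in the measure, the worst-case risk is at least
$$\int W\,\mathcal V(\cdot\,;t\Pi_B,\gamma\bar\mu)-o(1/\gamma),\qquad\bar\mu=\mathrm E|\hat u|^2/\mathscr E .\tag{A.3}$$
The measure $\bar\mu$ has mass at most $1$. Lemma B5, applied along weakly convergent subsequences, gives $\liminf(\gamma/\ell)R^*\ge(1-\eta)Z^2$. Let $\eta\to0$.

**Upper bound.** Let $S_\gamma$ be Fejér means of $S_W$ whose degrees tend to infinity. By the Fejér–Riesz theorem there is a finite real input with $|\hat u|^2=\mathscr ES_\gamma$. Follow it by $n=\lceil2C_0\ln\gamma\rceil$ zeros, so that $\Phi^T\Phi=\mathscr E\,T(S_\gamma)$.

Fix $\varepsilon\in(0,1)$, use (2) with $A=\gamma^\varepsilon P_n$, and put $\mu=\gamma S_\gamma$. The vector $\Phi^TY/\sigma^2$ has mean $(\int\theta(z)\bar z^j\,d\mu)_{j<n}$ and covariance $T(\mu)$, even when $\theta$ is infinite. Hence, for a polynomial $\varphi$ that depends on $\zeta$ but not on $\theta$, the estimate $\hat\theta^{\rm R}(\zeta)$ has mean $\int\theta\bar\varphi\,d\mu$ and variance $\int|\varphi|^2d\mu$.

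In the notation of Lemma B3, its MSE is $Q(\varphi;\theta\theta^T)$. Averaging over a prior of covariance $A$ shows that $Q(\varphi;A)=\mathcal V(\zeta;A,\mu)$.

For $\theta\in\mathscr A(K)$ we have $|\langle h,\theta\rangle|\le\max_K|h|$. By (B.3), $\theta\theta^T\preceq A+\gamma^{-2}D$ for large $\gamma$. Lemma B3 and Theorem 1 now bound the MSE at $\zeta$, uniformly over the class, by
$$(1+o(1))\,\gamma^\varepsilon\,\mathcal V(\zeta;P_n,\gamma^{1+\varepsilon}S_\gamma)+o(1/\gamma)=(1+\varepsilon+o(1))\frac{\ell\rho(\zeta)}{\gamma S_W(\zeta)} .$$
Integrate against $W$, and let $\varepsilon\to0$ sufficiently slowly. ∎

### A.5 Proof of Theorem 4

**Candidates.** Enumerate all pairs $(b^{(i)},t_i)$, $i\ge1$, in which $t_i$ is a positive rational and $b^{(i)}$ is a nonconstant finite Blaschke product whose zeros have rational coordinates and are invariant under conjugation.

Fix an integer $L\ge1$ and consider the class
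$$\mathscr G_L=\{\theta:|\theta_k|\le e^{-k/L}\text{ for all }k\}.$$
Add the pair $b^{(0)}(z)=z$, $t_0=3L$. For $0\le i\le L$ put
$$B_i=(b^{(i)})^{\lceil t_i\ell\rceil},\quad w_i=t_i\beta_{b^{(i)}},\quad Z_i=\int\sqrt{Ww_i},\quad d_i=\|(I-\Pi_{B_i})\theta\| .$$
In the next two steps, constants and $o(1)$ terms may depend on $L$, but are uniform over $\mathscr G_L$.

**First stage.** Let $\varepsilon=\ell^{-1/8}$, $\tau=\ell^{3/4}/\gamma$ and $n=\lceil t_0\ell\rceil$. An impulse of energy $\varepsilon\mathscr E$ yields $X=\theta^{<n}+e$. Here $\theta^{<n}$ consists of the first $n$ coefficients, and $e\sim\mathscr N(0,(\varepsilon\gamma)^{-1}I_n)$. Compute
$$F_i=\|(I-\Pi_{B_i})X\|^2-\mathrm E\|(I-\Pi_{B_i})e\|^2 .$$
Accept candidate $i$ if $F_i\le\tau$. Candidate $0$ is always accepted, since $F_0=0$. Let $\hat\imath$ be an accepted index with the smallest $Z_i$.

Put $\tilde d_i=\|(I-\Pi_{B_i})\theta^{<n}\|$. For large $\gamma$ we have $|\tilde d_i-d_i|\le\|\theta-\theta^{<n}\|\le1/\gamma$. The formulas for Gaussian quadratic forms give
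$$\mathrm EF_i=\tilde d_i^{\,2},\qquad\operatorname{Var}F_i\le\frac{2n}{(\varepsilon\gamma)^2}+\frac{4\tilde d_i^{\,2}}{\varepsilon\gamma}.$$
Chebyshev's inequality has two consequences:

- If $d_i^2\le1/\gamma$, then $i$ is rejected with probability $O(\ell^{-1/4})$.
- If $\tilde d_i^{\,2}\ge2\tau$, then $\tilde d_i^{\,2}\Pr(i\text{ is accepted})\le4\operatorname{Var}F_i/\tilde d_i^{\,2}=O(\ell^{1/2}/\gamma)$.

Since $Z_{\hat\imath}\le Z_0$ always, it follows that
$$\mathrm E\,d_{\hat\imath}^2=O(\ell^{3/4}/\gamma),\qquad\mathrm EZ_{\hat\imath}^2\le Z_i^2+o(1)\ \text{ whenever }d_i^2\le1/\gamma.\tag{A.4}$$

**Second stage.** Given $\hat\imath=i$, wait, and then apply a finite input of energy $(1-\varepsilon)\mathscr E$. As in A.4, choose its normalized spectrum $S$ to tend uniformly to $\sqrt{Ww_i}/Z_i$. Fit a real model in $H_{B_i}$ by least squares, using the new data only.

Suppose first that the waiting time and the observation time are infinite. The mean of the estimate is then the $L^2(S)$ projection of $\theta$ onto $H_{B_i}$, so its squared bias is $O(d_i^2)$. Its variance at $\zeta$ is
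$$\sup_{0\ne f\in H_{B_i}}\frac{|f(\zeta)|^2}{(1-\varepsilon)\gamma\int|f|^2S}\le(1+o(1))\frac{\ell\,w_i(\zeta)}{\gamma S(\zeta)},$$
by Lemma B2(iii). The conditional risk is therefore at most $(Z_i^2+o(1))\ell/\gamma+O(d_i^2)$.

For fixed $\gamma$, the mean and covariance of the finite-time estimate converge to these ideal values as both times grow. The convergence is uniform on $\mathscr G_L$, by exponential decay. We choose finite times for which each conditional risk changes by at most $1/\gamma$.

**Removing $L$.** By (A.4), there are thresholds $\gamma_L\uparrow\infty$ with the following property. If $\gamma\ge\gamma_L$, $\theta\in\mathscr G_L$, $1\le i\le L$ and $d_i^2\le1/\gamma$, then the risk is at most $(Z_i^2+1/L)\ell/\gamma$. At each $\gamma$, use the largest $L$ with $\gamma_L\le\gamma$. This defines the procedure without reference to $K$.

Now fix an admissible $K$ and $\eta\in(0,1)$. Take the product of Lemma B1 of large degree $m$, and multiply it by the product with the conjugate zeros. Pair the result with the number $(1+\eta/2)c/(2m)$. A small rational perturbation gives an index $i$ with
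$$t_i\ln\frac1{\max_K|b^{(i)}|}>1,\qquad w_i<(1+\eta)\rho .$$
We have $\|(I-\Pi_B)k_a\|=|B(a)|\,\|k_a\|$, so $d_i^2=o(1/\gamma)$ uniformly on $\mathscr A(K)$. Also $\mathscr A(K)\subset\mathscr G_L$ for large $L$. The worst-case risk is thus at most $((1+\eta)Z^2+o(1))\ell/\gamma$. Since $\eta$ is arbitrary, Theorem 3 gives part 1.

**Part 2.** Choose a sequence $\gamma\to\infty$ along which $|\hat u|^2/\mathscr E$ has a weak limit $\mu$. This limit is even and has mass at most $1$. For deterministic inputs, the measure $\bar\mu$ in (A.3) depends on neither $\eta$ nor $K$. By Lemma B5, for every admissible $K$, the worst-case risk along this sequence, multiplied by $\gamma/\ell$, has lower limit at least $J(\mu)$.

Fix $r<1$. Averaging over the circle $|a|=r$ yields a point $a$ on it with $\int p_a\,d\mu\le1$. Take $K=\{|b_ab_{\bar a}|\le\frac12\}$. By Proposition 2, $\rho=c\,(p_a+p_{\bar a})/2$, so $\int\rho\,d\mu\le c$.

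Testing $J$ with multiples of $\sqrt{W\rho}$ gives
$$J(\mu)\ge c\,\frac{(\min W)^2}{\max W},\qquad\text{whereas}\qquad Z^2\le2c\,e(r)\max W .$$
The ratio of these bounds tends to infinity as $r\to1$. ∎

### A.6 Proof of Theorem 5

**Part 1.** By the Cauchy–Schwarz inequality, $e_K=1$ exactly when $\rho$ is constant.

Suppose $K$ has the stated form. The uniform measure on $|a|=r_0$ has constant Green potential on $|z|\le r_0$. By Theorem B1 it equals $\nu_K$, so $\rho$ is constant.

Conversely, let $\rho$ be constant. By (3), $\int a^k\,d\nu_K=0$ for all $k\ge1$. Hence the potential $U(z)=\int g(z,a)\,d\nu_K(a)$ equals $\ln(1/|z|)$ near $\mathbb T$. By the identity theorem and boundedness of $U$, the same holds throughout the component $\Omega$ of $\mathbb D\setminus K$ adjacent to $\mathbb T$.

Put $r_0=e^{-1/c}$. Since $U\le1/c$, the open set $\Omega$ lies in the annulus $r_0<|z|<1$. At a boundary point of $\Omega$ inside this annulus, lower semicontinuity gives $U<1/c$. Such points belong to $K$, so by Theorem B1 they form a set of capacity zero.

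A relatively closed set of capacity zero does not disconnect a domain and has empty interior (Ransford, 1995, Chapter 3). Thus $\Omega$ is the annulus with this set removed. It follows that $K\cap\{|a|>r_0\}$ has capacity zero, and that the circle $|a|=r_0$ lies in $\partial\Omega\cap\mathbb D\subset K$.

**Part 2.** For $|a|\le r$, the kernel $p_a$ is a mixture of rotations of $p_r$. The same is then true of $\rho/c$. Concavity of the square root gives
$$\int\sqrt{\rho/c}\ge\int\sqrt{p_r}=\sqrt{e(r)} .$$
For $K=[r-\delta,r]$ and $\delta\to0$, we have $\rho/c\to p_r$ uniformly, which proves sharpness. Finally, $\int|\zeta-r|^{-1}=O(\ln\frac1{1-r})$ as $r\to1$. ∎

### A.7 Proof of Proposition 2

Let $q(z)=(z-x_1)(z-x_2)(1-x_1z)(1-x_2z)$. It has a single-valued square root on $\overline{\mathbb D}\setminus K$ that is positive at $1$. On $\mathbb T$ this root equals $z|z-x_1||z-x_2|$, and on $K$ we have $q\le0$. So $dz/\sqrt q$ is purely imaginary along both boundaries.

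Therefore $c_0\operatorname{Re}\int_z^1dw/\sqrt{q(w)}$ is single-valued and harmonic in $\mathbb D\setminus K$. It extends continuously, with value $0$ on $\mathbb T$ and $1$ on $K$. Its inward normal derivative on $\mathbb T$ is $c_0/|q|^{1/2}$, which proves part 1.

For part 2, the Dirichlet solution outside $K$ is $\sum_jg(z,a_j)/\ln(1/s)$. ∎

## Appendix B

**Theorem B1** (Saff & Totik, 1997, Section II.5). *Let $K\subset\mathbb D$ be compact and of positive capacity. The Green energy has a unique minimizer $\nu_K$ among probability measures on $K$, and the minimum $1/c$ is finite and positive. The potential $\int g(z,a)\,d\nu_K(a)$ is at most $1/c$ on $\mathbb D$, with equality on $K$ outside a set of capacity zero. Conversely, a probability measure on $K$ of finite energy, whose potential is constant on $K$ outside such a set, equals $\nu_K$.*

The first lemma collects classical properties of hyperbolic Fekete points (Tsuji, 1959), in the form needed here.

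**Lemma B1.** *Let $a_1,\dots,a_m\in K$ maximize $\prod_{i<j}|b_{a_i}(a_j)|$, and let $B=\prod_jb_{a_j}$.*

(i) *As $m\to\infty$, $\beta_B/m\to\rho/c$ uniformly, and $\max_K|B|\le e^{-m/c+o(m)}$.*

(ii) *For $h\in H^2$ and $f=\sum_j\alpha_jk_{a_j}\in H_B$,*
$$\|\Pi_Bh\|\le me^{m/c}\max_K|h|,\qquad\sum_j|\alpha_j|\le me^{m/c}\|f\|.\tag{B.1}$$

(iii) *If $K_\delta$ is the closed $\delta$-neighborhood of $K$, then $\rho_{K_\delta}\to\rho_K$ uniformly as $\delta\to0$.*

**Proof.** Put $B^{(j)}=B/b_{a_j}$. Maximality gives $|B^{(j)}(a_j)|=\max_K|B^{(j)}|$. Theorem B1 gives $\int\ln|B^{(j)}|\,d\nu_K\ge-(m-1)/c$. Hence
$$|B^{(j)}(a_j)|\ge e^{-(m-1)/c}.$$

So the mean $I_m$ of $g(a_i,a_j)$ over $i\ne j$ is at most $1/c$. For $\nu_m=m^{-1}\sum\delta_{a_j}$ and any $G>0$,
$$\iint\min(g,G)\,d\nu_m\,d\nu_m\le I_m+G/m .$$
Every weak limit of $\nu_m$ therefore has energy at most $\liminf I_m$ along the same subsequence. Uniqueness gives $\nu_m\to\nu_K$ and $I_m\to1/c$. The first limit and equicontinuity of the Poisson kernels give $\beta_B/m\to\rho/c$. Also
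$$\max_K|B|\le\min_j|B^{(j)}(a_j)|\le e^{-(m-1)I_m}.$$
This proves (i).

The functions $f_j=(1-|a_j|^2)k_{a_j}B^{(j)}/B^{(j)}(a_j)$ lie in $H_B$. They satisfy $f_j(a_i)=\delta_{ij}$ and $\|f_j\|\le e^{m/c}$. Since $\Pi_Bh=\sum_jh(a_j)f_j$ and $\alpha_j=\langle f,f_j\rangle$, (ii) follows.

For (iii), any weak limit of $\nu_{K_\delta}$ is supported on $K$. By lower semicontinuity, its energy is at most $\lim1/c(K_\delta)\le1/c$. Hence $\nu_{K_\delta}\to\nu_K$ and $c(K_\delta)\to c$, and (3) gives the claim. ∎

For $\zeta\in\mathbb T$, the reproducing kernel of $H_B$ is
$$k^B_\zeta(z)=\frac{1-\overline{B(\zeta)}B(z)}{1-\bar\zeta z},\qquad\|k_\zeta^B\|^2=k^B_\zeta(\zeta)=\beta_B(\zeta).$$
For a measure or density $\mu$, put $\tilde\mu(\zeta)=\beta_B(\zeta)^{-1}\int|k_\zeta^B|^2d\mu$. Parts (i) and (iii) below are the generalized Fejér kernel argument of Ninness et al. (1999).

**Lemma B2.** *Let $B$ range over Blaschke products of degree $m\to\infty$ with zeros in a fixed disc $|a|\le r_1<1$. Let $\varphi$ be continuous and let $S$ be a weight.*

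(i) *$\tilde\varphi\to\varphi$ uniformly.*

(ii) *$\int\varphi\tilde\mu-\int\varphi\,d\mu\to0$, uniformly over measures of mass at most $1$.*

(iii) *$|f(\zeta)|^2\le(1+o(1))\dfrac{\beta_B(\zeta)}{S(\zeta)}\int|f|^2S$, uniformly in $\zeta\in\mathbb T$ and $f\in H_B$.*

(iv) *There is $C_1=C_1(r_1)$ such that $\int|f|^2dS^{[N]}=(1+o(1))\int|f|^2S$, uniformly in $f\in H_B$ and $N\ge C_1m$.*

**Proof.** The function $F(\zeta,z)=|k^B_\zeta(z)|^2/\beta_B(\zeta)$ is a probability density in $z$. It is at most $4/(\beta_B(\zeta)|\zeta-z|^2)$, and $\beta_B\ge m(1-r_1)/2$. This proves (i), even uniformly over bounded equicontinuous families of $\varphi$.

We have $F(\zeta,z)=F(z,\zeta)\beta_B(z)/\beta_B(\zeta)$. Also $\ln\beta_B$ is Lipschitz, with a constant that depends only on $r_1$. Applying (i) to the functions $\zeta\mapsto\varphi(\zeta)\beta_B(z)/\beta_B(\zeta)$ shows that the integral of $F(\zeta,z)\varphi(\zeta)$ over $\zeta$ tends to $\varphi(z)$, uniformly in $z$. Integration against $\mu$ gives (ii).

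For (iii), the Cauchy–Schwarz inequality gives
$$|f(\zeta)|^2=|\langle f,k^B_\zeta\rangle|^2\le\int|f|^2S\int|k_\zeta^B|^2/S .$$
Apply (i) to $1/S$.

For (iv), fix $R\in(1,1/r_1)$. The functions $\sqrt{1-|a_j|^2}\,k_{a_j}\prod_{i<j}b_{a_i}$ form an orthonormal basis of $H_B$. On $|z|=R$ they are bounded by $C^m$, with $C=C(r_1)$. So the coefficients of a unit vector $f\in H_B$ satisfy $|f_k|\le\sqrt m\,C^mR^{-k}$. For suitable $C_1$, the terms of degree at least $N/2$ have a sum that is uniformly $o(1)$ on $\mathbb T$, and we may discard them.

For the remaining polynomial $f$, the $N$-point rule integrates $|f|^2S_1$ exactly whenever $S_1$ is a trigonometric polynomial of degree less than $N/2$. Use this for $S_1=1$ and for a uniform approximation $S_1$ of $S$. ∎

**Lemma B3.** *Fix $\zeta$ and $\mu$. For $\varphi\in L^2(\mu)$, put $\chi=\delta_\zeta-\bar\varphi\mu$ and*
$$Q(\varphi;A)=\iint A(z,w)\,d\chi(z)\,d\bar\chi(w)+\int|\varphi|^2d\mu .$$
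*Then $\mathcal V(\zeta;A,\mu)=\min_\varphi Q(\varphi;A)$. Both $Q$ and $\mathcal V$ increase with $A$. The function $\mathcal V$ is decreasing and convex in $\mu$, and $\mathcal V(\zeta;sA,\mu)=s\mathcal V(\zeta;A,s\mu)$ for $s>0$. If $A'(z,z)\le\tau$ on $\mathbb T$, then*
$$Q(\varphi;A+A')\le\big(1+2\tau\mu(\mathbb T)\big)Q(\varphi;A)+2\tau,\tag{B.2}$$
*and the same inequality holds for $\mathcal V$.*

**Proof.** We have $|(A^{1/2}x)(z)|^2\le A(z,z)\|x\|^2$. So $\Lambda x=A^{1/2}x$ is a bounded map into $L^2(\mu)$, and $(A^{1/2}x)(\zeta)=\langle x,w\rangle$ for some $w\in H^2$. Then $Q(\varphi;A)=\|w-\Lambda^*\varphi\|^2+\|\varphi\|_{L^2(\mu)}^2$. Its minimum and the supremum (A.1) both equal $\langle(I+\Lambda^*\Lambda)^{-1}w,w\rangle$.

The properties in $\mu$ follow because $\Lambda^*\Lambda$ is linear in $\mu$, and the scaling follows from (A.1). The double integral is linear and nonnegative in $A$, which gives monotonicity in $A$. For $A'$ it is at most
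$$\tau\Big(1+\int|\varphi|\,d\mu\Big)^2\le2\tau+2\tau\mu(\mathbb T)\int|\varphi|^2d\mu .$$
This gives (B.2). ∎

Fix $r_1$ and $r_2$ with $\max_K|a|<r_1<r_2<1$. Put $D=\operatorname{diag}(r_2^{2k})$ and $n_0=\lceil2\ln\gamma/\ln(r_2/r_1)\rceil$. The kernel $\gamma^{-2}D$ is negligible.

**Lemma B4.** *Let $P$ have pole set $K$, and fix $\varepsilon,\eta\in(0,1)$. For large $\gamma$, all $n\ge n_0$ and all $h\in H^2$,*
$$\max_K|h|^2\le\gamma^\varepsilon\|h\|_{P_n}^2+\gamma^{-2}\|h\|_D^2 .\tag{B.3}$$
*Moreover, there are Blaschke products $B_\pm$, with zeros in $|a|\le r_1$ and degrees tending to infinity but at most $c\ln\gamma$, such that for large $\gamma$ and all $n\ge n_0$,*
$$\beta_{B_+}\le(1+\eta)\ell\rho,\qquad P_n\preceq C\,\Pi_{B_+}+A_\gamma,\tag{B.4}$$
$$\beta_{B_-}\ge(1-\eta)\ell\rho,\qquad\gamma^{-1+\eta/4}\,\Pi_{B_-}\preceq P_n+\gamma^{-2}D .\tag{B.5}$$
*Here $A_\gamma$ is negligible and independent of $n$. The product $B_-$ is that of Lemma B1 with degree $\lfloor(1-\eta/2)c\ell\rfloor$.*

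**Proof.** By Taylor approximation, (P1) extends to $h\in H^2$ when $\overline U\subset\mathbb D$. Any part $h'$ of the series of $h$ that has only degrees at least $n_0$ satisfies
$$\max_{|z|\le r_1}|h'|\le C(r_1/r_2)^{n_0}\|h\|_D\le C\gamma^{-2}\|h\|_D .$$
By (P1), the three numbers $\|h\|_P$, $\|h\|_{P_n}$ and $\|h\|_{P_{n_0}}$ therefore differ by at most $C\gamma^{-2}\|h\|_D$. Apply (P2) to the first $n_0$ terms of $h$. Since $n_0=O(\ln\gamma)$, the factor in (P2) can be made smaller than any fixed positive power of $\gamma$. This gives (B.3).

For $B_-$, the bound on $\beta_{B_-}$ follows from Lemma B1(i). Its degree $m$ satisfies $m^2e^{2m/c}\le\gamma^{1-3\eta/8}$ for large $\gamma$. Combining (B.1) with (B.3) for $\varepsilon=\eta/8$ gives (B.5).

For $B_+$, use Lemma B1(iii) to choose $\delta$ with $K_\delta\subset\{|a|\le r_1\}$ and $\rho_{K_\delta}\le(1+\eta/4)\rho$. Let $B=B_+$ be the product of Lemma B1 for $K_\delta$, of degree $\lceil(1+\eta/4)c(K_\delta)\ell\rceil$. Lemma B1(i) gives the bound on $\beta_B$, and also
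$$\max_{K_\delta}|B|^2=o(1/\gamma).$$

Let $T_B$ denote multiplication by $B$ on $H^2$. Then $h=\Pi_Bh+B\,T_B^*h$, and (P1) gives
$$\|h\|_{P_n}\le C\|\Pi_Bh\|+C\max_{K_\delta}|B|\,\|T_B^*h\|_D+C\gamma^{-2}\|h\|_D .$$
Squaring yields (B.4), with $A_\gamma$ a constant multiple of $\max_{K_\delta}|B|^2\,T_BDT_B^*+\gamma^{-4}D$. On $\mathbb T$ we have $(T_BDT_B^*)(z,z)=|B(z)|^2D(z,z)=1/(1-r_2^2)$. Hence $A_\gamma$ is negligible. ∎

For a measure $\mu$ of mass at most $1$, define
$$J(\mu)=\sup_{\varphi\in C(\mathbb T,\mathbb R)}\Big(2\int\varphi\sqrt{W\rho}-\int\varphi^2d\mu\Big).$$

**Lemma B5.** *Let $B=B_-$ and $t=\gamma^{-1+\eta/4}$. For large $\gamma$ and every finite measure $\mu$,*
$$\frac\gamma\ell\,\mathcal V(\zeta;t\Pi_B,\gamma\mu)\ge\frac{(1-\eta)\rho(\zeta)}{\gamma^{-\eta/4}+\tilde\mu(\zeta)}.\tag{B.6}$$
*If measures $\mu_\gamma$ of mass at most $1$ converge weakly to $\mu$, then*
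$$\liminf\frac\gamma\ell\int W\,\mathcal V(\cdot\,;t\Pi_B,\gamma\mu_\gamma)\ge(1-\eta)J(\mu).$$
*Finally, $J(\mu)\ge Z^2$, and equality implies $\mu=S_W$.*

**Proof.** Take $f=k^B_\zeta$ and $x=f/\sqrt t$ in (A.1). The quotient equals $\beta_B(\zeta)/(t^{-1}+\gamma\tilde\mu(\zeta))$, which gives (B.6).

For $y>0$ and real $\varphi$ we have $W\rho/y\ge2\varphi\sqrt{W\rho}-\varphi^2y$. Apply this with $y=\gamma^{-\eta/4}+\tilde\mu_\gamma$ and integrate. By Lemma B2(ii), $\int\varphi^2\tilde\mu_\gamma\to\int\varphi^2d\mu$. Taking the supremum over $\varphi$ proves the second claim.

The constant function $\varphi=Z$ gives $J(\mu)\ge2Z^2-Z^2\mu(\mathbb T)\ge Z^2$. If $J(\mu)=Z^2$, this constant is a maximizer, so the first variation there vanishes. That is, $\int\psi\sqrt{W\rho}=Z\int\psi\,d\mu$ for every continuous $\psi$. Hence $\mu=S_W$. ∎
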